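# Why leave the manifold?

Claude

*Autonomous unpublished manuscript*

## A comparison proof of the Wiggle Room Lemma

**Abstract**

The Wiggle Room Lemma of Sun, Jeong, Nutini and Schmidt gives one condition under which a proximal step lands on the solution manifold. We prove it by comparing the objective at two points, the output of the step and its projection onto the manifold. The proof uses two definitions and the expansion of a square. The published lemma allows any positive definite scaling matrix, and in that generality it is false. Our proof covers exactly the matrices for which it is true, and the same line gives a corrected condition for all others. We also recover the published identification thresholds for DRS, ADMM, proximal Newton-type methods, SVRG, SAGA and RDA. The threshold for accelerated proximal gradient needs a different constant, which we supply.

## 1 Introduction

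Many learning problems take the composite form

$$\min_{x\in\mathbb R^n}\; g(x)+h(x),\qquad h(x)=\sum_{i=1}^n h_i(x_i),\tag{1}$$

with a smooth loss $g$ and a nonsmooth penalty $h$. At a solution $x^*$, a set $\mathcal Z$ of coordinates sits at kinks of $h$. Fixing those coordinates defines the manifold

$$\mathcal M=\{x: x_i=x_i^*\text{ for all }i\in\mathcal Z\}.$$

Proximal methods typically reach $\mathcal M$ after finitely many steps. The main result of Sun et al. (2019), their Wiggle Room Lemma, explains this for many methods at once: a step lands on $\mathcal M$ if a certain residual is at most a margin $\delta_{\min}$ on $\mathcal Z$. This paper gives a more elementary proof.

### 1.1 Related work

The simplest earlier proof we know is that of Nutini et al. (2017, Lemma 1), which Sun et al. extend to general proximal steps. It has three steps:

1. split the proximal subproblem into scalar problems;
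2. characterize each scalar minimizer by a subdifferential inclusion, and check that $x_i^*$ satisfies it;
3. invoke uniqueness of the minimizer.

Other treatments use partial smoothness (Hare and Lewis, 2004; Liang et al., 2017; Qin and Liang, 2025), or assume that the proximal map preserves structure near the solution (Iutzeler and Malick, 2020). Díaz et al. (2026) handle degenerate primal-dual problems, which we do not consider.

Two earlier ideas are close to ours. Objectives grow sharply away from an identifiable set (Lewis and Tian, 2022). The primal-dual witness method (Wainwright, 2009) certifies a support by testing a candidate that lies on it. There the candidate solves a restricted problem, whereas here it is just a projection.

**Contributions** We replace the three steps above by one inequality (Lemma 1). The earlier proof is already short, so the gain lies mainly in what is no longer needed: the splitting, the optimality condition of the subproblem, and uniqueness. Dropping the splitting matters, because that step is invalid for a general scaling matrix.

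Our Lemma 1 and Theorems 1–5 are numbered as in Sun et al. Two of their statements cannot be proved as printed, because they are false.

| Published statement | Result here |
|---|---|
| Lemma 1, scaling does not couple $\mathcal Z$ to its complement | Proved as stated |
| Lemma 1, any other scaling | False; corrected by the same proof |
| Threshold in Theorem 1 | False; proved with a corrected constant |
| Thresholds in Theorems 2–5 | Proved with the published constants or better |

As in Sun et al., the convergence rates of the individual methods are inputs to the analysis. We do not reprove them.

## 2 Active set manifolds

### 2.1 Problem statement

In (1), $g$ is convex with an $L$-Lipschitz gradient, $L>0$, and each $h_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Unmarked norms are Euclidean for vectors and spectral for matrices. By definition,

$$v\in\partial h_i(a)\iff h_i(b)\ge h_i(a)+v(b-a)\quad\text{for all }b.\tag{2}$$

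Fix a minimizer $x^*$, so that $-\nabla_i g(x^*)\in\partial h_i(x_i^*)$ for every $i$.

### 2.2 Active sets

**Definition 1** (Nutini et al., 2017). The *active set* $\mathcal Z$ consists of the indices $i$ for which $\partial h_i(x_i^*)$ has more than one point. Its complement is $\mathcal N$. The *margin* $\delta_{\min}$ is the largest number such that, for all $i\in\mathcal Z$,

$$|v+\nabla_i g(x^*)|\le\delta_{\min}\implies v\in\partial h_i(x_i^*).\tag{3}$$

If $\delta_{\min}=\infty$, then $\operatorname{dom}h\subseteq\mathcal M$ and there is nothing to prove. We therefore take it to be finite.

We write $\bar x$ for the projection of $x$ onto $\mathcal M$. Thus $\bar x_i=x_i^*$ on $\mathcal Z$ and $\bar x_i=x_i$ on $\mathcal N$.

### 2.3 Example

Take $g(x)=\frac12\|x\|^2$ and $h(x)=|x_1|$ on $\mathbb R^2$. Then $x^*=0$, $\mathcal Z=\{1\}$ and $\delta_{\min}=1$. An unscaled proximal step from $z$ minimizes $\Phi(x)=|x_1|+\frac12\|x-z\|^2$. Since $\bar x=(0,x_2)$,

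$$\Phi(x)-\Phi(\bar x)=\big(|x_1|-z_1x_1\big)+\tfrac12x_1^2 .$$

If $|z_1|\le1$, every point off $\mathcal M$ is strictly worse than its projection, so the minimizer lies on $\mathcal M$. The general proof is the same computation.

## 3 Manifold ID methods

### 3.1 Proximal methods

For $t>0$ and a symmetric positive definite matrix $H$, the point $\mathbf{prox}^H_{th}(z)$ minimizes

$$\Phi(y)=t\,h(y)+\tfrac12(y-z)^TH(y-z).$$

We omit $H$ when it is the identity. The *residual* of the step is

$$r=\tfrac1tH(z-x^*)+\nabla g(x^*).$$

The lemma concerns a single step, so $z$, $t$ and $H$ may depend on earlier iterates in any way.

**Lemma 1 (Wiggle Room Lemma).** *Let $x=\mathbf{prox}^H_{th}(z)$.*

*(a) For every $H$, we have $x\in\mathcal M$ provided that*

$$\Big|\Big(\tfrac1tH(z-\bar x)+\nabla g(x^*)\Big)_i\Big|\le\delta_{\min}\quad\text{for all }i\in\mathcal Z.\tag{4}$$

*(b) If $H_{\mathcal Z\mathcal N}=0$, in particular if $H$ is diagonal, we have $x\in\mathcal M$ provided that*

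$$|r_i|\le\delta_{\min}\quad\text{for all }i\in\mathcal Z.\tag{5}$$

*Proof.* Put $u=\frac1tH(z-\bar x)$ and $d=x-\bar x$. On $\mathcal Z$ we have $u_i\in\partial h_i(\bar x_i)$ by (3) and (4), and on $\mathcal N$ we have $d_i=0$. So $h(x)\ge h(\bar x)+u^Td$ by (2). Since $x$ minimizes $\Phi$, expanding the square gives

$$0\;\ge\;\Phi(x)-\Phi(\bar x)\;=\;t\big(h(x)-h(\bar x)-u^Td\big)+\tfrac12d^THd\;\ge\;\tfrac12d^THd .$$

Hence $d=0$, which is (a). If $H_{\mathcal Z\mathcal N}=0$, then $(H\bar x)_{\mathcal Z}=(Hx^*)_{\mathcal Z}$, so (5) is (4). ∎

That is the whole proof. The inequality is the familiar quadratic growth estimate for a proximal objective. Basing it at $\bar x$ makes the inactive coordinates cancel, so nothing needs to be known about them.

Condition (5) is condition (8) of Sun et al., who assert that it suffices for every $H$. To see that it does not, take the problem of Section 2.3 with

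$$t=1,\qquad H=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad z=(-2,4).$$

This $z$ is the scaled gradient step $y-H^{-1}\nabla g(y)$ from $y=(2,-2)$. Here $r=(0,2)$, so (5) holds strictly. Yet the output is $x=(-1,3)\notin\mathcal M$, because $H(z-x)=(-1,0)\in\partial h(x)$.

The published proof evaluates the scaled proximal map one coordinate at a time. It is well known that this is not possible in general (see Becker and Fadili, 2012). In fact, the hypothesis on $H$ in part (b) cannot be weakened at all.

**Proposition 1.** *Fix a partition $\mathcal Z,\mathcal N$ of the indices, $t>0$, and $H\succ0$ with $H_{\mathcal Z\mathcal N}\ne0$. There is a problem (1) with active set $\mathcal Z$ and $\delta_{\min}=1$, and a point $z$, such that $r_{\mathcal Z}=0$ but $\mathbf{prox}^H_{th}(z)\notin\mathcal M$.*

Condition (4) involves the inactive part of the output. The next condition involves only the input, and reduces to (5) when $H_{\mathcal Z\mathcal N}=0$.

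**Corollary 1.** *For every $H\succ0$, we have $\mathbf{prox}^H_{th}(z)\in\mathcal M$ provided that*

$$\|r_{\mathcal Z}\|_\infty+\frac{\|H_{\mathcal Z\mathcal N}\|}{\lambda_{\min}(H)}\,\|r\|\le\delta_{\min}.$$

So if $\delta_{\min}>0$, any method whose residuals tend to zero and whose scaling matrices have bounded condition numbers identifies $\mathcal M$ in finitely many steps. Proofs not given in the text are in Appendix A.

### 3.2 First-order methods

Let $\epsilon_x(k)\ge\|x^{(k)}-x^*\|$ be a nonincreasing sequence, and put

$$C_t=\max\{1/t,\;L-1/t\}\le 1/t+L.$$

Each threshold in this subsection and the next has the form $c\,\epsilon_x(k)\le\delta_{\min}$, up to a shift of index. Once it holds, it holds at all later steps, so a convergence rate gives an iteration count. For $0<\rho<1$ and $a>0$:

- $\epsilon_x(k)=O(\rho^k)$ gives $O(\log(1/\delta_{\min}))$ steps;
- $\epsilon_x(k)=O(\rho^{2^k})$ gives $O(\log\log(1/\delta_{\min}))$ steps;
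- $\epsilon_x(k)=O(k^{-a})$ gives $O(\delta_{\min}^{-1/a})$ steps.

**Accelerated proximal gradient (aPG)** The scheme studied by Sun et al. is

$$y^{(k+1)}=x^{(k)}-t\nabla g(x^{(k)}),\qquad x^{(k+1)}=\mathbf{prox}_{th}\big((1-\gamma^{(k)})y^{(k+1)}+\gamma^{(k)}y^{(k)}\big),$$

with $|\gamma^{(k)}|\le1$. The choice $\gamma^{(k)}=0$ is the proximal gradient method.

**Theorem 1.** *Let $\Gamma=\sup_k\big(|1-\gamma^{(k)}|+|\gamma^{(k)}|\big)\le3$. For $k\ge1$, aPG has $x^{(k+1)}\in\mathcal M$ whenever*

$$\Gamma\,C_t\,\epsilon_x(k-1)\le\delta_{\min}.$$

**Previous work** The published constant is $1/t+L$. Theorem 1 implies it if all $\gamma^{(k)}\ge0$, or if $2\sup_k|\gamma^{(k)}|\le tL\le2$. The published proof uses $\gamma^{(k)}$ as a nonnegative weight in a triangle inequality, although extrapolation makes it negative. Appendix B shows that the constant $1/t+L$ can then fail. Nonexpansiveness of the gradient step, which underlies $C_t$, is also used by Liang et al. (2017).

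**DRS and ADMM** Douglas–Rachford splitting is

$$x^{(k+1)}=\mathbf{prox}_{th}(z^{(k)}),\quad y^{(k+1)}=\mathbf{prox}_{tg}(2x^{(k+1)}-z^{(k)}),\quad z^{(k+1)}=z^{(k)}+y^{(k+1)}-x^{(k+1)}.$$

The alternating direction method of multipliers is

$$x^{(k+1)}=\mathbf{prox}_{th}(y^{(k)}-tu^{(k)}),\quad y^{(k+1)}=\mathbf{prox}_{tg}(x^{(k+1)}+tu^{(k)}),\quad u^{(k+1)}=u^{(k)}+\tfrac1t(x^{(k+1)}-y^{(k+1)}).$$

**Theorem 2.** *Suppose also that $\epsilon_x(k)\ge\|x^{(k)}-y^{(k)}\|$. For every $t>0$ and $k\ge1$:*

1. *DRS has $x^{(k)}\in\mathcal M$ whenever $(2/t+L)\,\epsilon_x(k)\le\delta_{\min}$.*
2. *ADMM has $x^{(k+1)}\in\mathcal M$ whenever $2C_t\,\epsilon_x(k)\le\delta_{\min}$, and hence whenever $(2/t+2L)\,\epsilon_x(k)\le\delta_{\min}$.*

**Previous work** Liang et al. (2016) prove finite identification for both methods under partial smoothness. The DRS argument of Sun et al. bounds $\|y^{(k)}-x^*\|$ by $\epsilon_x(k)$, while the hypothesis gives only $2\epsilon_x(k)$. Theorem 2 shows that their constant is nevertheless correct.

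### 3.3 Proximal Newton-type methods

These methods take the step

$$x^{(k+1)}=\mathbf{prox}_h^{H^{(k)}}\big(x^{(k)}-(H^{(k)})^{-1}\nabla g(x^{(k)})\big),$$

where $H^{(k)}$ is the Hessian or an estimate of it. This is display (15) of Sun et al., with the usual factor $\frac12$ on the quadratic term that their proof assumes.

**Theorem 3.** *If $0\prec H^{(k)}\preceq L_HI$, then $x^{(k+1)}\in\mathcal M$ whenever*

$$(L+L_H)\,\epsilon_x(k)\le\delta_{\min}.$$

**Previous work** Sun et al. derive this threshold from (5), which is not valid for dense $H^{(k)}$. The threshold survives because $\epsilon_x(k)$ bounds the error after the step as well as before it. No Dennis–Moré condition or uniform lower eigenvalue bound is needed. Qualitative results appear in Hare (2011) for exact steps and in Lee (2020) for inexact steps.

### 3.4 Stochastic methods

Let $G^{(k)}$ be a gradient estimate, and let $\epsilon_g(k)\ge\|G^{(k)}-\nabla g(x^*)\|$. The next two statements hold on each sample path on which the error bounds hold.

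**Theorem 4.** *Let $x^{(k+1)}=\mathbf{prox}_{t^{(k)}h}(x^{(k)}-t^{(k)}G^{(k)})$, as in proximal SGD, SVRG and SAGA. Then $x^{(k+1)}\in\mathcal M$ whenever*

$$\epsilon_x(k)/t^{(k)}+\epsilon_g(k)\le\delta_{\min}.$$

*Proof.* The residual is $(x^{(k)}-x^*)/t^{(k)}-(G^{(k)}-\nabla g(x^*))$. Apply Lemma 1(b). ∎

**Theorem 5.** *Let $x^{(k+1)}=\mathbf{prox}_{kt^{(k)}h}(-kt^{(k)}G^{(k)})$, as in RDA, where $G^{(k)}$ is the average of the sampled gradients. Let $B\ge\|x^*\|$; any bound on the norms of iterates converging to $x^*$ qualifies. Then $x^{(k+1)}\in\mathcal M$ whenever*

$$\epsilon_g(k)+B/(kt^{(k)})\le\delta_{\min}.$$

*Proof.* The residual is $-x^*/(kt^{(k)})-(G^{(k)}-\nabla g(x^*))$. Apply Lemma 1(b). ∎

**Previous work** These two deductions are those of Sun et al. Finite identification was shown earlier by Poon et al. (2018) for SVRG and SAGA, and by Lee and Wright (2012) for RDA.

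## 4 Applications

The proof of Lemma 1 uses (4) only to obtain $u_i\in\partial h_i(x_i^*)$ on $\mathcal Z$. It therefore adapts to the shape of the subdifferential.

**Sparse regularization** For $h=\lambda\|\cdot\|_1$, it is enough that $|(H(z-\bar x))_i|\le t\lambda$ on $\mathcal Z$. Reading $i$ as a block of a partition and $|\cdot|$ as the Euclidean norm, the same proof covers the group norm.

**Constrained optimization** For the constraint $x\ge0$, the one-sided condition $(H(z-\bar x))_i\le0$ on $\mathcal Z$ is enough.

## 5 Conclusions

Under the wiggle room condition, a proximal step lands on the manifold because otherwise projecting its output would lower the objective. This one comparison proves the lemma for every scaling matrix for which it is true. For the remaining matrices it also gives the repair, which is to replace $x^*$ by $\bar x$ in the term $H(z-x^*)$.

## A Manifold identification for deterministic methods

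The proof of Lemma 1 uses nothing from this appendix. For its consequences we use three standard facts (Rockafellar, 1970; Baillon and Haddad, 1977).

* **Optimality.** If $x=\mathbf{prox}^H_{th}(z)$, then $\frac1tH(z-x)\in\partial h(x)=\prod_i\partial h_i(x_i)$. Likewise, $y=\mathbf{prox}_{tg}(z)$ gives $z-y=t\nabla g(y)$.
* **Monotonicity.** If $v\in\partial h_i(a)$ and $v'\in\partial h_i(a')$, then $(v-v')(a-a')\ge0$.
* **Cocoercivity.** The vector $\Delta(y)=\nabla g(y)-\nabla g(x^*)$ satisfies $\|\Delta(y)\|^2\le L\,\Delta(y)^T(y-x^*)$.

The last inequality remains true with any $K\ge L$ in place of $L$. Completing the square gives

$$\big\|\Delta(y)-\tfrac K2(y-x^*)\big\|\le\tfrac K2\|y-x^*\|\qquad(K\ge L).\tag{6}$$

An unscaled step with input $z=y-t\nabla g(y)$ has residual $R(y)=\frac1t(y-x^*)-\Delta(y)$. By (6) with $K=L$,

$$\|R(y)\|\le\Big(\big|\tfrac1t-\tfrac L2\big|+\tfrac L2\Big)\|y-x^*\|=C_t\|y-x^*\|.\tag{7}$$

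### A.1 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Take $g=\frac12\|\cdot\|^2$ and $h(x)=\sum_{i\in\mathcal Z}|x_i|$. Then $x^*=0$, the active set is $\mathcal Z$, and $\delta_{\min}=1$. Choose $b\in\mathbb R^{\mathcal N}$ with $\|H_{\mathcal Z\mathcal N}b\|_\infty>t$. Define $z$ by $(Hz)_{\mathcal Z}=0$ and $(Hz)_{\mathcal N}=H_{\mathcal N\mathcal N}b$, so that $r_{\mathcal Z}=0$.

Suppose the output $x$ had $x_{\mathcal Z}=0$. Optimality on $\mathcal N$ would give $x_{\mathcal N}=b$. Optimality on $\mathcal Z$ would then give $\|H_{\mathcal Z\mathcal N}b\|_\infty\le t$, a contradiction. ∎

*Proof of Corollary 1.* Let $x$ be the output and $e=x-x^*$. Optimality and monotonicity give $(r-\frac1tHe)^Te\ge0$, so $\|e\|\le t\|r\|/\lambda_{\min}(H)$. On $\mathcal Z$, the vector in (4) equals $r_{\mathcal Z}-\frac1tH_{\mathcal Z\mathcal N}e_{\mathcal N}$. The hypothesis therefore implies (4). ∎

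### A.2 Accelerated proximal gradient and ADMM

*Proof of Theorem 1.* The residual is $(1-\gamma^{(k)})R(x^{(k)})+\gamma^{(k)}R(x^{(k-1)})$. By (7), its norm is at most $\Gamma C_t\,\epsilon_x(k-1)$. Apply Lemma 1(b). ∎

*Proof of Theorem 2 for ADMM.* Optimality of $y^{(k)}$ gives

$$\nabla g(y^{(k)})=u^{(k-1)}+\tfrac1t(x^{(k)}-y^{(k)})=u^{(k)}.$$

So the step producing $x^{(k+1)}$ has residual $R(y^{(k)})$. Since $\|y^{(k)}-x^*\|\le2\epsilon_x(k)$, the claim follows from (7) and Lemma 1(b). ∎

### A.3 Douglas–Rachford splitting

To obtain the exact published constants for DRS and for large $L_H$, we need one more estimate. It begins with the known principle that subgradients taken off the manifold stay away from $-\nabla g(x^*)$ (Hare and Lewis, 2004; Liang et al., 2017, Proposition 3.6).

**Lemma 2.** *Let $e=x-x^*$ and suppose $s+c-\nabla g(x^*)\in\partial h(x)$. Suppose that $K>0$ and a vector $p$ satisfy*

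$$\|s\|^2\le K\,s^T(p-e),\qquad \|p\|\le\epsilon,\qquad\|e\|\le\epsilon.$$

*If $\frac K2\epsilon+\|c\|+\|c+\frac K2p\|\le\delta_{\min}$, then $x\in\mathcal M$.*

*Proof.* Suppose $e_i\ne0$ for some $i\in\mathcal Z$. Then $\epsilon>0$, so $\delta_{\min}>0$. Put $w=s+c$. Monotonicity gives $w_je_j\ge0$ for all $j$. By (3), $-\nabla_ig(x^*)+\delta_{\min}\operatorname{sign}(e_i)\in\partial h_i(x_i^*)$, so monotonicity also gives $w_ie_i\ge\delta_{\min}|e_i|$.

Hence $\|w\|\ge\delta_{\min}$ and $w^Te>0$. The latter yields $-s^Te<c^Te\le\|c\|\epsilon$. Therefore

$$\big\|s-\tfrac K2p\big\|^2\le\tfrac{K^2}4\|p\|^2-K\,s^Te<\tfrac{K^2}4\epsilon^2+K\epsilon\|c\|\le\big(\tfrac K2\epsilon+\|c\|\big)^2.$$

It follows that $\|w\|\le\|s-\frac K2p\|+\|c+\frac K2p\|<\delta_{\min}$, a contradiction. ∎

*Proof of Theorem 2 for DRS.* Write $x=x^{(k)}$, $y=y^{(k)}$ and $\epsilon=\epsilon_x(k)$. Optimality gives $\frac1t(z^{(k-1)}-x)\in\partial h(x)$ and $2x-z^{(k-1)}-y=t\nabla g(y)$. Eliminating $z^{(k-1)}$,

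$$\tfrac1t(x-y)-\nabla g(y)\in\partial h(x).$$

Apply Lemma 2 with $p=x-y$, $s=-\Delta(y)$, $c=p/t$ and $K=L$. Since $p-e=x^*-y$, the condition on $s$ is cocoercivity. Finally,

$$\tfrac L2\epsilon+\|c\|+\big\|c+\tfrac L2p\big\|\le\tfrac L2\epsilon+\tfrac1t\epsilon+\big(\tfrac1t+\tfrac L2\big)\epsilon=\big(\tfrac2t+L\big)\epsilon.\qquad∎$$

### A.4 Proximal Newton type

*Proof of Theorem 3.* Write $H=H^{(k)}$, $x=x^{(k+1)}$, $p=x^{(k)}-x^*$, $e=x-x^*$, $\Delta=\Delta(x^{(k)})$ and $\epsilon=\epsilon_x(k)$. Then $\|p\|\le\epsilon$ and $\|\bar x-x^*\|\le\|e\|\le\epsilon$.

If $L_H\le L$, the vector in (4) is

$$\big(H-\tfrac L2I\big)p-\big(\Delta-\tfrac L2p\big)-H(\bar x-x^*).$$

By $0\prec H\preceq L_HI\preceq LI$ and (6), its norm is at most $(\frac L2+\frac L2+L_H)\epsilon$. Lemma 1(a) applies.

If $L_H>L$, optimality gives $H(p-e)-\Delta-\nabla g(x^*)\in\partial h(x)$. Apply Lemma 2 with $s=H(p-e)$, $c=-\Delta$ and $K=L_H$. The condition on $s$ holds because $H^2\preceq L_HH$. By (6),

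$$\tfrac{L_H}2\epsilon+\|\Delta\|+\big\|\Delta-\tfrac{L_H}2p\big\|\le(L+L_H)\epsilon.\qquad∎$$

## B A counterexample to the published aPG threshold

Take $g(x)=\frac14x_2^2$ and $h(x)=2|x_1|$ on $\mathbb R^2$. The unique minimizer is $x^*=0$, with $\mathcal Z=\{1\}$, $\delta_{\min}=2$ and $L=\frac12$. Run aPG with $t=1$, $\gamma^{(k)}=-1$ and $x^{(0)}=y^{(0)}=(7,0)$. The second coordinate stays at zero. With $z^{(k)}$ denoting the input of the proximal map, the first coordinate evolves as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|---|
| $x_1^{(k)}$ | 7 | 5 | 1 | −1 | −1 | 0 | 0 |
| $z_1^{(k)}$ | 7 | 3 | −3 | −3 | −1 | 1 | 0 |

We may take $\epsilon_x(2)=1$. Then $(1/t+L)\epsilon_x(2)=\frac32<\delta_{\min}$, so the published threshold holds at $k=3$. Yet neither $x^{(3)}$ nor $x^{(4)}$ lies on $\mathcal M$.

The failure persists under strong convexity with the standard momentum. Add $\frac\mu2x_1^2$ to $g$, with $0<\mu\le L$, and use $\gamma=(1-\sqrt{L/\mu})/(1+\sqrt{L/\mu})$. This leaves $x^*$, $\mathcal Z$, $\delta_{\min}$ and $L$ unchanged. As $\mu\to0$, the entries for $k\le5$ tend to those in the table.

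For small $\mu$ we thus have $|z_1^{(4)}|,|z_1^{(5)}|<2$. So $x^{(5)}=x^{(6)}=0$, and all later iterates vanish. The published threshold therefore still holds strictly at $k=3$, while $x^{(3)},x^{(4)}\notin\mathcal M$.
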